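# Decision Stumps Are Optimal Among Greedy Tree Methods for Screening Additive Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klusowski and Tian showed that ranking variables by the impurity reduction of an optimal decision stump gives consistent nonparametric variable selection, and asked whether further splits could strengthen their guarantees. We prove a finite sample lower bound for greedy tree procedures with any splitting criterion, depth and number of trees, including random forests and gradient boosting. In high dimensions with unit noise, a procedure that uses $N$ of the $p$ variables misses a weak additive effect unless the variance explained by its best stump is at least $(2-o(1))\lambda$, where $\lambda=\log(p/N)/n$. Ranking by stumps attains this threshold, constant included. As a consequence, the best minimum signal strength available to these procedures is of order $\lambda^{d/(d+1)}$ for $d$-smooth effects and $\lambda\log(1/\lambda)$ for monotone effects. Choosing $k$ splits jointly does help, and we determine the optimal rate as a function of $k$.

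## 1 Introduction

When predictors far outnumber observations, a fitted tree ensemble often doubles as a variable selection method: the variables on which it splits are kept and the rest are discarded. This paper determines how weak the effect of a variable can be before such a method loses it among the irrelevant ones.

### 1.1 Screening with decision stumps

Klusowski and Tian [1] analyzed the simplest method of this kind, the Single-level Decrease in Impurity (SDI). It ranks each variable by the variance that its best single split explains. Let $v$ be the smallest variance of a marginal projection $\mathbb E[Y\mid X_j]$ among the relevant variables. They proved that SDI recovers the relevant variables when
$$
v\gtrsim\Big(\frac{\log n\,\log(np)}{n}\Big)^{\frac{5d}{6d+5}}\qquad\text{or}\qquad v\gtrsim\frac{\log n\,\log(np)}{n},\tag{1}
$$
for $d$-smooth and for monotone projections, respectively.

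### 1.2 Deeper trees and ensembles

The conclusion of [1] asks whether the additional splits behind the Mean Decrease in Impurity (MDI) can yield a stronger theory. There is reason to expect so. For a signal with $m$ oscillations, one split may explain only a fraction $m^{-2}$ of the variance, while two splits explain $m^{-1}$. Forests and boosting also revisit each variable many times, and the splitting criterion itself could be redesigned. A lower bound for SDI alone would leave all of these options open.

### 1.3 New contributions

We address two questions:

- Can any greedy tree procedure detect weaker additive effects than SDI?
- What must change in a tree procedure for the minimum signal strength to improve?

Our main result, Theorem 1, bounds the probability that a relevant variable is ever used by a procedure that chooses $k$ splits at a time and uses at most $N$ variables. The splitting criterion is arbitrary and may be tailored to the true signal. For $k=1$ the bound matches the performance of SDI signal by signal, with the same constant (Corollary 1).

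The resulting minimum signal strengths are as follows. Each is attained, and none can be improved by any procedure in its row (Theorem 3).

| Splits chosen jointly | $d$-smooth effects | Monotone effects |
|---|---|---|
| $k=1$ (SDI, CART, forests, boosting) | $\lambda^{d/(d+1)}$ | $\lambda\log(1/\lambda)$ |
| $k\ge2$ | $\max\{(\lambda/k)^{2d/(2d+1)},\lambda\}$ | $\lambda\max\{1,k^{-1}\log(1/\lambda)\}$ |

Two common rankings can use every variable: MDI in a very large forest, and the fit of a separate deeper tree to each variable. Theorems 4 and 5 show that neither improves the exponent $d/(d+1)$.

### 1.4 Organization

Section 2 gives the setting, prior art and class of procedures. Section 3 contains the two lemmas behind the lower bound. Section 4 treats a given signal, Section 5 treats nonparametric classes, and Section 6 treats rankings that use every variable. Section 7 compares the results with other guarantees, and Section 8 concludes. Proofs omitted from the text are in the appendix.

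## 2 Setup and algorithms

### 2.1 Notation

For a bounded function $f$ on $[0,1]$ with mean $\mu$, write $\operatorname{Var}(f)=\int(f-\mu)^2$ and
$$
\Delta_k(f)=\max_{\mathcal P}\sum_{I\in\mathcal P}\frac1{|I|}\Big(\int_I(f-\mu)\Big)^2=\max_h\int\big(2h(f-\mu)-h^2\big).\tag{2}
$$
Here $\mathcal P$ ranges over partitions into at most $k+1$ intervals, and $h$ over step functions with at most $k$ jumps. With $F(z)=\int_0^z(f-\mu)$, we have $\Delta_1(f)=\max_z F(z)^2/(z(1-z))$.

The sample version $\widehat\Delta_k(X_j,Y)$ is the largest reduction in the sample variance of $Y$ obtained with at most $k$ splits on $X_j$. The rule $\mathrm{SDI}_k$ keeps the $N$ variables with the largest $\widehat\Delta_k$, so $\mathrm{SDI}_1$ is SDI. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

### 2.2 Learning setting

We observe $n$ independent copies of $(\mathbf X,Y)$. The regression function $g(\mathbf X)=\mathbb E[Y\mid\mathbf X]$ depends on a set $\mathcal S$ of $s$ of the $p$ variables. Put $f_j(X_j)=\mathbb E[Y\mid X_j]$ and $v=\min_{j\in\mathcal S}\operatorname{Var}(f_j)$. Our upper bounds use the following condition.

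**Assumption 1.** We have $\|g\|_\infty\le B$. Each relevant variable is uniform on $[0,1]$, and $f_j$ is constant for $j\notin\mathcal S$. For every $j$, given $X_j$, the residual $Y-f_j(X_j)$ is sub-Gaussian with variance parameter $\tau^2$.

Assumptions 1, 4, 5 and 6 of [1] imply this with $\tau^2=B^2+\sigma^2$, where $\sigma^2$ is their noise parameter.

Our lower bounds hold in two submodels. Fix a mean zero function $f$ with $b=\|f\|_\infty\in(0,1]$, and a set $\mathcal S_0$ of $s-1$ possibly dependent uniform variables. The other $p_0=p-s+1$ variables are uniform, independent of each other, and independent of $\mathbf X_{\mathcal S_0}$. For $j\notin\mathcal S_0$, define $\mathbb P_j$ in one of two ways.

**Model 1 (regression).** $Y=g_0(\mathbf X_{\mathcal S_0})+f(X_j)+\varepsilon$, with $g_0$ bounded and independent noise $\varepsilon\sim\mathcal N(0,1)$.

**Model 2 (classification).** $s=1$, $Y\in\{-1,1\}$ and $\mathbb E[Y\mid\mathbf X]=f(X_j)$.

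These satisfy Assumption 1 with $\tau^2=1+\|g\|_\infty^2$ and $\tau^2=1$, respectively. Let $\mathbb P_0$ be the same model with $f$ replaced by zero. For a rule that selects a set $\widehat{\mathcal S}$ of at most $N$ variables, put
$$
\Pi=\frac1{p_0}\sum_{j\notin\mathcal S_0}\mathbb P_j(j\in\widehat{\mathcal S}),\qquad \ell=\log\frac{p_0}N,\qquad \lambda=\frac\ell n.
$$
If the rule treats variable labels symmetrically, all terms in the average $\Pi$ are equal.

### 2.3 Prior art

Banihashem, Hajiaghayi and Springer [2] sharpened [1] to the optimal sample size $O(s\log p)$ for linear models. For monotone additive models they measure the signal by the gap between its means on the two halves of $[0,1]$.

The closest lower bounds are those of Tan, Klusowski and Balasubramanian [3]. For binary features, they show that greedy trees and forests with general criteria fail on interactions whose marginal signal is zero or $O(1/n)$. Their proof couples the tree with a process in which variables are symmetric, and our argument shares that idea. Here the features are continuous, the marginal signal is polynomially larger than $1/n$, and the bound identifies the logarithmic factor and its constant. See also [4] for impurity-based heuristics on Boolean functions.

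Several ingredients are classical. Oscillating alternatives and the histogram inequality in Appendix C come from Ingster's theory of nonparametric testing; see [5]. Tests based on the distribution function are known to be weak against such alternatives [6]. Choosing two cuts together is the idea of circular binary segmentation [7], and lookahead in trees has a long history [8, 9]. Change of measure by Hölder's inequality is also standard.

### 2.4 Greedy procedures

A *cut* of variable $j$ is a set of rows $C_j(z)=\{i:X_{ij}\le z\}$. A *move* is a list of at most $k$ pairs $(j,C)$ with $C\subset\{1,\dots,n\}$. A move is *available* if each $C$ is a cut of the variable paired with it. The empty move is always available.

> **Algorithm 1: Greedy procedure with lookahead $k$.** Start with $\widehat{\mathcal S}=\emptyset$ and repeat for finitely many rounds:
>
> 1. Rank all moves, available or not, in a strict order. The order may be any measurable function of the responses, an independent random seed, the moves already played, and the data columns of the variables in $\widehat{\mathcal S}$.
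> 2. Play the highest ranked available move and add its variables to $\widehat{\mathcal S}$.

The procedure has *budget* $N$ if $|\widehat{\mathcal S}|\le N$ for every dataset. The number of splits is unrestricted.

CART has $k=1$. At each node it ranks $(j,C)$ by the gain from dividing the node according to $C$, and it plays the empty move to leave a node unsplit. Resampling, random candidate sets, other impurities and boosting residuals only change the ranking. Thus forests and boosted ensembles of $T$ trees have $k=1$ and budget $Tn$. For any smaller $N$, our bounds apply to the first $N$ variables that they use.

Optimizing a subtree of depth $H$ at each node has $k=2^H-1$. Finally, $\mathrm{SDI}_k$ has lookahead $k$ and budget $N$: in each round it plays the best $k$ cuts on a single unused variable.

## 3 Preliminaries

Let $\mathcal Z_j$ denote the responses, the seed, and all data columns other than the $j$th. The first lemma shows that $k$ cuts certify the selection of a variable, however long the procedure runs.

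**Lemma 1.** *For a greedy procedure with lookahead $k$, there is a family $\mathcal W_j$ of $k$-tuples of subsets of $\{1,\dots,n\}$, determined by $\mathcal Z_j$, such that*
$$
j\in\widehat{\mathcal S}\iff(C_j(z_1),\dots,C_j(z_k))\in\mathcal W_j\ \text{ for some }z_1,\dots,z_k.
$$

*Proof.* Run the procedure with every move involving $j$ forbidden. This auxiliary run and its rankings depend only on $\mathcal Z_j$. Put $(D_1,\dots,D_k)$ in $\mathcal W_j$ if, in some round, the move played is outranked by a move with these properties:

- it involves $j$;
- every set paired with $j$ is among $D_1,\dots,D_k$;
- every other set is a cut of its variable.

The real and auxiliary runs agree until the first round in which an available move involving $j$ outranks the auxiliary choice. If such a round exists, the real run selects $j$ in it. Otherwise $j$ is never selected. Such a round exists exactly when some tuple of cuts of $j$ lies in $\mathcal W_j$. ∎

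The second lemma bounds the information in $k$ cuts whose locations are approximately known. Divide $[0,1]$ into $G=\lceil nb^2\rceil$ equal closed cells, and let $U$ be a union of at most $k$ cells. Let $t_U(x)=x$ for $x\in U$. Otherwise let $t_U(x)$ be the component of $[0,1]\setminus U$ containing $x$. Define the remainder
$$
R=\int f^4\quad\text{in Model 1},\qquad R=b^2\Delta_k(f)\quad\text{in Model 2}.
$$

**Lemma 2.** *For each $\alpha>1$ there is a constant $C_\alpha$, depending only on $\alpha$, such that every event $E$ determined by $\mathcal Z_j$ and $t_U(X_{1j}),\dots,t_U(X_{nj})$ satisfies*
$$
\mathbb P_j(E)\le\mathbb P_0(E)^{1-1/\alpha}\exp\Big\{\frac{\alpha-1}2\,n\Delta_k(f)+C_\alpha(k+nR)\Big\}.
$$

The reason is that the likelihood ratio of the coarsened data depends, to leading order, only on $\mathbb E[f\mid t_U]$. The variance of this function is at most $\Delta_k(f)+4k/n$. The proof is in Appendix A.

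## 4 The selection threshold for a given signal

**Theorem 1 (Lower bound for all greedy procedures).** *In Models 1 and 2, every greedy procedure with lookahead $k$ and budget $N$ satisfies, for each $\alpha>1$,*
$$
\Pi\le\lceil nb^2\rceil^k\exp\Big\{-\frac{\alpha-1}\alpha\Big(\ell-\frac\alpha2\,n\Delta_k(f)\Big)+C_\alpha(k+nR)\Big\}.\tag{3}
$$

*Proof.* For each of the $G^k$ tuples of cells $\mathbf I=(I_1,\dots,I_k)$, let $E_{\mathbf I}$ be the event that the condition in Lemma 1 holds with $z_l\in I_l$ for all $l$. Up to a null set, the union of these events is $\{j\in\widehat{\mathcal S}\}$. In particular,
$$
\mathbb P_0(E_{\mathbf I})\le\pi_j:=\mathbb P_0(j\in\widehat{\mathcal S}).
$$
With $U=I_1\cup\dots\cup I_k$, every cut at a point of $U$ is determined by the values $t_U(X_{ij})$. Lemma 2 therefore applies to $E_{\mathbf I}$, and a union bound gives
$$
\mathbb P_j(j\in\widehat{\mathcal S})\le G^k\pi_j^{1-1/\alpha}\exp\Big\{\frac{\alpha-1}2\,n\Delta_k(f)+C_\alpha(k+nR)\Big\}.
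$$
The budget implies $\sum_j\pi_j\le N$. By concavity, the average of $\pi_j^{1-1/\alpha}$ over $j\notin\mathcal S_0$ is at most $(N/p_0)^{1-1/\alpha}$. ∎

The matching upper bound follows from standard concentration arguments, given in Appendix B.

**Theorem 2.** *Suppose Assumption 1 holds and $N\ge s$. Let $\mathcal S'\subset\mathcal S$ satisfy $\Delta_k(f_j)\ge\delta>0$ for all $j\in\mathcal S'$. For $0<\eta<1$, the rule $\mathrm{SDI}_k$ satisfies*
$$
\mathbb P(\mathcal S'\not\subset\widehat{\mathcal S})\le3s\,e^{-c\eta^2n\delta}+s\Big(\frac n{\sqrt\eta}\Big)^k\exp\Big\{\ell-\frac{(1-\eta)^2n\delta}{2\tau^2}\Big\},\tag{4}
$$
*where $c>0$ depends only on upper bounds for $B$ and $\tau$.*

**Corollary 1 (Exact threshold).** *Consider Model 1 or 2 with $\|g\|_\infty$ bounded, $s\le N$ and $k\log n+\log s=o(\ell)$. Fix $\epsilon>0$.*

1. *If $n\Delta_k(f)\le(2-\epsilon)\ell$ and $nR=o(\ell)$, then $\Pi\to0$ uniformly over greedy procedures with lookahead $k$ and budget $N$.*
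2. *If $n\Delta_k(f)\ge(2+\epsilon)\tau^2\ell$, then $\Pi\to1$ for $\mathrm{SDI}_k$.*

*Proof.* In (3), use $\lceil nb^2\rceil\le n$ and choose $\alpha>1$ with $\alpha(2-\epsilon)<2$. In (4), take $\mathcal S'=\{j\}$ and choose $\eta$ with $(1-\eta)^2(2+\epsilon)>2$. ∎

Below the threshold, $nR=o(\ell)$ holds in Model 2 whenever $b\to0$. It holds in Model 1 whenever $\int f^4=o(\Delta_k(f))$, for instance when $f$ has a fixed shape and vanishing amplitude. The two thresholds coincide in Model 2, and in Model 1 when $\|g\|_\infty\to0$. In the presence of strong variables they differ by at most the factor $1+B^2$, which bounds what depth or boosting can gain over SDI.

Neither correction term in (3) can simply be dropped. Remark 1 concerns the prefactor, and Remark 2 below concerns $R$.

**Remark 1.** The prefactor cannot be replaced by $n^{o(1)}$. In Model 2, take $p\ge n$, $h=n^{-0.55}$ and $f=\mathbf 1_{[1/2-h,1/2)}-\mathbf 1_{[1/2,1/2+h)}$, so that $n\Delta_1(f)\to0$. Draw a uniform residue $\xi$ modulo $w=\lfloor nh/2\rfloor$. Select, up to the budget, every variable having a cut $C$ with
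$$
\big||C|-n/2\big|\le n^{0.52},\qquad\sum_{i\in C}Y_i\equiv\xi\pmod w.
$$
With high probability the relevant variable has $w$ consecutive positive responses in this range of ranks, so it qualifies. For an irrelevant variable the sums form a simple random walk with expected range $O(n^{0.26})$, so it qualifies with probability $O(n^{-0.19})$. By Markov's inequality, the budget $N=\lceil pn^{-1/6}\rceil$ gives $\Pi\to1$, although $\ell\sim\frac16\log n$.

## 5 Greedy procedures for nonparametric models

Fix $d,L,B>0$ and let $r=\lceil d\rceil-1$. Let $\mathcal H_d$ be the class of functions with $|f|\le B$ and $|f^{(r)}(x)-f^{(r)}(x')|\le L|x-x'|^{d-r}$. Let $\mathcal M$ be the class of monotone functions with $|f|\le B$. Constants in this section may depend on $d,L,B,\tau$, but not on $k$.

### 5.1 Preliminary results

By Section 4, it remains to find how small $\Delta_k$ can be at a given variance. The next result is proved in Appendix C.

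**Proposition 1.** *Let $w=\operatorname{Var}(f)>0$. If $f\in\mathcal H_d$, then*
$$
\Delta_1(f)\gtrsim w^{1+1/d},\qquad\Delta_k(f)\gtrsim w\min\{1,kw^{1/(2d)}\}\quad(k\ge2).
$$
*If $f\in\mathcal M$, then $\Delta_k(f)\gtrsim w\min\{1,k/\log(eB^2/w)\}$ for all $k\ge1$.*

Two examples show that these bounds are tight.

**Example 1.** Let $\psi\ne0$ be smooth, $1$-periodic, of mean zero, and zero near the integers. For a positive integer $m$, put
$$
\psi_m(x)=c_0m^{-d}\psi(3mx)\,\mathbf 1(1/3\le x\le2/3).
$$
The increments of $\psi_m^{(r)}$ are $O(c_0m^{r-d}\min\{1,m|x-x'|\})$, so $\psi_m\in\mathcal H_d$ for a small constant $c_0$. The primitive $\Psi_m$ is $O(m^{-d-1})$ and vanishes outside $[1/3,2/3]$. Each term in (2) is at most $2\|\Psi_m\|_\infty\|\psi_m\|_\infty$. Hence
$$
\operatorname{Var}(\psi_m)\asymp m^{-2d},\qquad\Delta_1(\psi_m)\lesssim m^{-2d-2},\qquad\Delta_k(\psi_m)\lesssim km^{-2d-1}.\tag{5}
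$$

**Example 2.** For small $\gamma>0$, let $u(x)=\min\{\sqrt\gamma,\gamma/\sqrt x\}$ and $u_\gamma=u-\int u\in\mathcal M$. This is a truncated population version of the sequence in [1, Remark 2]. We have $\int u^2=\gamma^2(1+\log(1/\gamma))$, and $\int_Iu\le2\gamma\sqrt{|I|}$ for every interval $I$. Hence, as $\gamma\to0$,
$$
\operatorname{Var}(u_\gamma)\sim\gamma^2\log(1/\gamma),\qquad\Delta_k(u_\gamma)\le8k\gamma^2,\qquad\|u_\gamma\|_\infty^2\le\gamma.\tag{6}
$$

### 5.2 Minimum signal strengths

For $\mathcal F=\mathcal H_d$ or $\mathcal M$, let $v_k$ be the corresponding entry of the table in Section 1.3, with $\lambda=\ell/n$.

**Theorem 3.** *Suppose $\lambda\to0$, $s\le N$ and $p_0/N\ge\max\{s,n^{2k}\}$. There are constants $c,C>0$ with the following properties.*

1. *Under Assumption 1, if $f_j\in\mathcal F$ for all $j\in\mathcal S$ and $v\ge Cv_k$, then $\mathrm{SDI}_k$ satisfies $\mathbb P(\mathcal S\subset\widehat{\mathcal S})\to1$.*
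2. *For $s=1$, there is $f\in\mathcal F$ with $\operatorname{Var}(f)\ge cv_k$ such that $\Pi\to0$ in Model 2, uniformly over greedy procedures with lookahead $k$ and budget $N$.*

*Part 2 also holds in Model 1 for $\mathcal M$, for $\mathcal H_d$ with $d\ge1$, and for $\mathcal H_d$ with $d\ge1/2$ when $k\ge2$.*

With $N=s$, part 1 gives exact support recovery. Appendix C proves the theorem by inserting Proposition 1 into (4) and the two examples into (3).

**Remark 2.** The remainder $R$ and the restriction $d\ge1$ for $k=1$ are needed in Model 1, because a criterion can exploit the known noise law. Take $s=1$ and $f=\psi_m$. The function $\mathbb E[\cos Y\mid X_j]=e^{-1/2}\cos f(X_j)$ is constant on $[0,1/3]$, where it exceeds its mean by an amount of order $v$. Its $\Delta_1$ is therefore at least of order $v^2$. By Theorem 2, SDI applied to $\cos Y$ succeeds once $v\gtrsim\lambda^{1/2}$, which is smaller than $\lambda^{d/(d+1)}$ when $d<1$.

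## 6 Rankings that use every variable

A sufficiently large forest may split on all $p$ variables, so it has no useful budget. Each of its trees does have one, and this is enough to control MDI. Here $\mathrm{MDI}_j$ is the sum of the impurity reductions at the nodes split on $j$, weighted by the fraction of the tree's sample in each node and averaged over trees. Ties between variables are broken uniformly. The root is always split, and other nodes may be subject to limits on depth, size or gain.

**Theorem 4 (Forests of any size).** *Consider Model 2 under $\mathbb P_1$, with $\log n=o(\log p)$ and $\log p=o(n)$. Fix $\rho,\beta\in(0,1]$. Grow $T\in\{1,2,\dots,\infty\}$ CART trees, each on $a\ge\rho n$ rows drawn without replacement, with $q\ge p^\beta$ candidate variables drawn at each node. There is $c=c(\rho,\beta)>0$ such that, if $n\Delta_1(f)\le c\log p$, then with high probability*
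$$
\mathrm{MDI}_1<p^{-c}\max_{j\ge2}\mathrm{MDI}_j.
$$

By (5) and (6), MDI thus fails at a small constant multiple of both rates in the first row of the table, with $N=1$. The proof in Appendix D shows that root splits concentrate on a small set of irrelevant variables.

Alternatively, one may force every variable into use by giving it its own tree.

**Theorem 5 (One deeper tree per variable).** *Fix a depth $H$. Score each variable by the total impurity reduction of a depth-$H$ CART tree grown on that variable alone, and keep the top $N$. Consider Model 2 with $\log n=o(\ell)$ and $\lambda\to0$. There is $f\in\mathcal H_d$ with $\operatorname{Var}(f)\ge c\lambda^{d/(d+1)}$ for which $\Pi\to0$, where $c>0$ depends only on $H,d,L,B$.*

The proof in Appendix E adds a faint linear trend that draws every split away from the oscillation.

## 7 Comparison with other guarantees

***The guarantees for SDI.*** The exponent $5d/(6d+5)$ in (1) can be raised to $d/(d+1)$, and no procedure in the first row of the table can raise it further. The monotone condition in (1) is already of optimal order when $s=N=1$ and $n^2\le p\le\exp(n^{1-\epsilon})$. Its extra logarithm is unavoidable for every bounded lookahead. This is consistent with [2], since the squared gap between half means in Example 2 is smaller than the variance by a logarithmic factor.

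***Unrestricted methods.*** For Sobolev components with $d>1/2$, bounded $s$ and polynomial $p$, Wahl [10, Corollary 3] recovers the support when $v\gtrsim(\sqrt{\log p}/n)^{4d/(4d+1)}$. At $d=2$, the exponents of $1/n$ are therefore $10/17$ in [1], $2/3$ for $k=1$, $4/5$ for fixed $k\ge2$, and $8/9$ for projection methods. Dynamic programming computes $\mathrm{SDI}_k$ in $O(pkn^2)$ operations, so the greedy barrier can be passed in polynomial time.

***Prediction.*** A fitted function that ignores $X_j$ has squared $L^2$ error at least $\operatorname{Var}(f)$. For polynomial $p$, the procedures in Theorem 3 with $k=1$ thus have worst-case error at least of order $(\log n/n)^{d/(d+1)}$, even with one relevant variable. This is slower than the univariate rate $n^{-2d/(2d+1)}$. The near-minimax rates for CART in [11] assume sufficient impurity decrease, which excludes our examples because $\Delta_1(f)/\operatorname{Var}(f)\to0$.

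## 8 Discussion and conclusion

Before a greedy procedure can exploit several splits on a variable, one of its cuts must win a competition against the irrelevant variables. For weak additive effects in high dimensions, this first step sets the selection threshold, and a stump already attains it. Lookahead changes the threshold because it changes the evidence on which a variable is admitted.

The lower bound concerns axis-aligned splits and an effect that is additive and independent of the other variables. It does not deny that depth helps with interactions. Remark 1 shows that unusual criteria can escape it when $p/N$ is a small power of $n$, and we have not located the threshold in that regime. We also have not extended Theorem 4 to bootstrap resampling, although Theorem 1 covers bootstrap forests within the budget.

## Appendix

### A Proof of Lemma 2

Let $\bar f=\mathbb E[f(X)\mid t_U(X)]$ for uniform $X$. The complement of $U$ has at most $k+1$ components. Hence some step function $h$ with at most $k$ jumps and $|h|\le b$ agrees with $\bar f$ off $U$. By (2), $\Delta_k(f)\ge\int_{U^c}\bar f^2-3b^2|U|$. Since $\int_U\bar f^2\le b^2|U|\le k/n$,
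$$
\int\bar f^2\le\Delta_k(f)+4k/n.\tag{A.1}
$$

The density of $\mathbb P_j$ with respect to $\mathbb P_0$ is $\prod_i e(f(X_{ij}),Z_i)$. In Model 1, $Z_i=Y_i-g_0(\mathbf X_{i,\mathcal S_0})$ and $e(u,z)=\exp(uz-u^2/2)$. In Model 2, $Z_i=Y_i$ and $e(u,z)=1+uz$.

Under $\mathbb P_0$, column $j$ is independent of $\mathcal Z_j$. The density for the coarsened data is therefore $\prod_i\mathcal L_i$, where the factors
$$
\mathcal L_i=\mathbb E_0[e(f(X_{ij}),Z_i)\mid t_U(X_{ij}),Z_i]
$$
are i.i.d. under $\mathbb P_0$. Hölder's inequality gives
$$
\mathbb P_j(E)\le\mathbb P_0(E)^{1-1/\alpha}\,(\mathbb E_0\mathcal L_1^\alpha)^{n/\alpha}.\tag{A.2}
$$
To bound the moment, condition on $t_U(X_{1j})$. Let $\mu$ and $m_2$ be the conditional first and second moments of $f(X_{1j})$, so that $\mu^2\le m_2\le1$. Implied constants below depend only on $\alpha$.

*Model 2.* The conditional moment is
$$
\tfrac12\{(1+\mu)^\alpha+(1-\mu)^\alpha\}=1+\tbinom\alpha2\mu^2+O(\mu^4),
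$$
and $\mu^4\le b^2\mu^2$.

*Model 1.* Write $\mathcal L_1=1+D(Z)$ with $Z$ standard normal, and let $K(z)$ denote a function of the form $Ce^{C|z|}$. Expanding $e(u,z)$ in $u$ gives
$$
D(z)=\mu z+\zeta(z),\qquad|\zeta(z)|\le m_2K(z).
$$
Since $e^{-|Z|-1/2}\le\mathcal L_1\le e^{|Z|}$, Taylor's theorem gives
$$
\mathcal L_1^\alpha=1+\alpha D+\tbinom\alpha2D^2+\tbinom\alpha3D^3+O(K(Z)D^4).
$$
We have $\mathbb ED=0$ and $\mathbb E[ZD]=\mu$. Hence $\mathbb E[Z\zeta]=0$ and $\mathbb ED^2=\mu^2+O(m_2^2)$. Because $\mathbb EZ^3=0$, also $\mathbb ED^3=O(m_2^2)$. The last term has mean $O(m_2^2)$ as well. The conditional moment is thus $1+\binom\alpha2\mu^2+O(m_2^2)$, and $m_2^2$ is at most the conditional fourth moment of $f$.

Averaging over $t_U$ and using (A.1), we obtain in both models
$$
\mathbb E_0\mathcal L_1^\alpha\le1+\tbinom\alpha2\Delta_k(f)+O(R+k/n).
$$
Substitute this into (A.2) and use $1+x\le e^x$. ∎

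### B Proof of Theorem 2

Let $\mu=\mathbb EY$.

*Irrelevant variables.* Condition on column $j\notin\mathcal S$ and put $\xi=(Y_i-\mu)_{i\le n}$. Then $n\widehat\Delta_k$ is the maximum of $\|P\xi\|^2$ over at most $n^k$ orthogonal projections $P$, each of rank at most $k$. Linearizing with an independent standard Gaussian vector $Z$, as in [12], gives for $0<\theta<1$
$$
\mathbb Ee^{\theta\|P\xi\|^2/(2\tau^2)}=\mathbb Ee^{\sqrt\theta\langle PZ,\xi\rangle/\tau}\le\mathbb Ee^{\theta\|PZ\|^2/2}\le(1-\theta)^{-k/2}.
$$
Taking $\theta=1-\eta$ yields
$$
\mathbb P\big(\widehat\Delta_k\ge(1-\eta)\delta\big)\le(n/\sqrt\eta)^k\,e^{-(1-\eta)^2n\delta/(2\tau^2)}.\tag{B.1}
$$

*Relevant variables.* For $j\in\mathcal S'$, let $h$ be the average of $f_j-\mu$ on each interval of an optimal partition in (2). Then $|h|\le2B$ and $\int h^2=\Delta:=\Delta_k(f_j)$. Put $W=2h(X_j)(Y-\mu)-h(X_j)^2$, which has mean $\Delta$. Comparing the least squares fit with $\mu+h$ gives
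$$
\widehat\Delta_k\ge\overline W-(\overline Y-\mu)^2.
$$
The variable $W$ is $h(X_j)$ times a conditionally sub-Gaussian variable with bounded conditional mean. Hence $\mathbb E[W^2e^{|W|}]\le2K\Delta$ for some $K=K(B,\tau)\ge1$, and
$$
\mathbb Ee^{-\theta W}\le\exp(-\theta\Delta+K\theta^2\Delta),\qquad0<\theta\le1.
$$
With $\theta=\eta/(4K)$, Chernoff's bound gives $\mathbb P(\overline W\le(1-\eta/2)\Delta)\le e^{-\eta^2n\Delta/(16K)}$. Since $Y-\mu$ is sub-Gaussian with parameter $B^2+\tau^2$, we also have $\mathbb P((\overline Y-\mu)^2\ge\eta\Delta/2)\le2e^{-\eta n\Delta/(4(B^2+\tau^2))}$. So $\widehat\Delta_k\ge(1-\eta)\delta$, except with probability $3e^{-c\eta^2n\delta}$.

If every variable in $\mathcal S'$ reaches this level and one is not selected, then at least $N-s+1\ge N/s$ irrelevant variables also reach it. Markov's inequality and (B.1) complete the proof. ∎

### C Proofs of Proposition 1 and Theorem 3

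*Proof of Proposition 1.* Center $f$, and let $\|\cdot\|$ be the $L^2$ norm.

In the smooth case, divide $[0,1]$ into $m_0$ equal intervals. Taylor approximation on each gives a piecewise polynomial $Q$ of degree at most $r$ with $\|f-Q\|\le Lm_0^{-d}$. Divide each interval into $r+1$ equal cells, and let $P$ average over the resulting $m=(r+1)m_0$ cells.

A polynomial of degree at most $r$ with zero average on $r+1$ cells has $r+1$ roots, so it vanishes. Equivalence of norms and scaling then give $\|PQ\|\ge c_r\|Q\|$ for some $c_r\in(0,1]$. Therefore
$$
\|Pf\|\ge c_r\sqrt w-2Lm_0^{-d}\ge c_r\sqrt w/2
$$
for a suitable $m_0\lesssim w^{-1/(2d)}$.

Some cell has average at least $\|Pf\|$ in absolute value. Thus $\|F\|_\infty\ge\|Pf\|/(2m)$ and $\Delta_1(f)\ge4\|F\|_\infty^2\gtrsim w/m^2$. For $k\ge2$, isolating the best $\min\{m,\lfloor k/2\rfloor\}$ cells gives $\Delta_k(f)\ge\min\{1,k/(3m)\}\|Pf\|^2$.

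In the monotone case, consider the intervals $A=\{u<\pm f\le2u\}$ for $u=B,B/2,\dots$, stopping at the first $u\le\sqrt w/2$. There are $O(\log(eB^2/w))$ of them, and together they carry at least $3w/4$ of $\int f^2$. Each one of positive length satisfies
$$
\frac1{|A|}\Big(\int_Af\Big)^2\ge u\int_A|f|\ge\frac12\int_Af^2.
$$
For $k\ge2$, isolate the best $\lfloor k/2\rfloor$ of these intervals, or all of them if there are fewer. For $k=1$, the same lower bound holds when $A$ on the left is replaced by $\{\pm f>u\}$, which one cut isolates. ∎

*Proof of Theorem 3.* The bounds in Proposition 1 increase with $w$. Given $C'$, a large enough $C$ therefore ensures $\Delta_k(f_j)\ge C'\lambda$ for all $j\in\mathcal S$. Apply (4) with $\eta=1/2$ and $\delta=C'\lambda$. Both $s$ and $(\sqrt2n)^k$ are at most $e^\ell$, so part 1 follows for large $C'$.

For part 2, take $\alpha=4$ in (3). Since $n^k\le e^{\ell/2}$ and $k=o(\ell)$,
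$$
\log\Pi\le-\ell/4+o(\ell)+O\big(n\Delta_k(f)+nR\big).
$$
It suffices to find, for a small fixed $\theta>0$, a function with $\operatorname{Var}(f)\asymp\theta v_k$ and $\Delta_k(f)+R\lesssim\theta\lambda$.

For $\mathcal H_d$, take $f=\psi_m$ with $m$ the least integer such that $m^{-2d}\le\theta v_k$. Then (5) and $\Delta_k(f)\le\operatorname{Var}(f)$ give $\Delta_k(f)\lesssim\theta\lambda$. In Model 2, $R\le\Delta_k(f)$. In Model 1, $R\lesssim\theta^2v_k^2$, and the stated restrictions on $d$ give $v_k^2\le\lambda$.

For $\mathcal M$, take $f=u_\gamma$ with $\gamma^2=\theta\lambda/\min\{k,\log(1/\lambda)\}$. By (6), $\operatorname{Var}(f)\sim\theta v_k/2$ and
$$
\Delta_k(f)\le\min\{8k\gamma^2,\operatorname{Var}(f)\}\le8\theta\lambda.
$$
In both models $R\le\gamma\operatorname{Var}(f)=o(\lambda)$. ∎

### D Proof of Theorem 4

Let $V$ be a sum of $a$ independent fair signs. The entropy bound for binomial coefficients gives $\mathbb P(V=u)\ge e^{-u^2/a}/(a+1)$ at each attainable $u$. So, if $x\to\infty$ and $x=o(a)$, then eventually
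$$
\mathbb P(V^2/a\ge x)\ge e^{-2x}/(a+1).\tag{D.1}
$$
Put $K=(2+128/\beta)/\rho$ and $\kappa=\beta/(32(1+2K))$. For an interval $A$, let $\nu_j(A)$ count the rows with $X_{ij}\in A$, and let $\Sigma_j(A)$ be the sum of their responses. Primes denote the same quantities on the subsample of a given tree. An *end interval* is a subinterval of $[0,1]$ containing $0$ or $1$.

*Step 1: the relevant variable is rarely used.* One tree is a symmetric greedy procedure with $k=1$ and budget $n$. Choose $\alpha$ large and then $c\le\kappa/16$ small. By (3), the tree uses $X_1$ with probability at most $p^{-1+\kappa/16}$. Its weighted impurity reductions sum to at most one, so Markov's inequality gives $\mathrm{MDI}_1\le p^{-1+\kappa/8}$ with high probability.

*Step 2: few irrelevant variables have a strong split.* Let $\mathcal J$ be the set of $j\ge2$ for which some end interval satisfies $\Sigma_j(A)^2\ge\kappa\,\nu_j(A)\log p>0$. The responses are fair signs independent of column $j$, so Hoeffding's inequality gives $\mathbb E|\mathcal J|\le4np^{1-\kappa/2}$. Thus $|\mathcal J|\le p^{1-\kappa/4}$ with high probability.

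*Step 3: the root split is strong on the subsample.* The root split maximizes
$$
Q=\frac{\Sigma_j'(A)^2}{\nu_j'(A)}+\frac{\Sigma_j'(A^c)^2}{\nu_j'(A^c)},
$$
and its impurity reduction is $(Q-O_{\mathbb P}(1))/a$. For the irrelevant candidates, the differences $V_j=\Sigma_j'([0,1/2])-\Sigma_j'((1/2,1])$ are independent copies of $V$. By Cauchy–Schwarz, the maximal $Q$ is at least each $V_j^2/a$.

Applying (D.1) with $x=\frac14\log q$ shows that $Q\ge\frac\beta4\log p$ with high probability. Together with Step 1, this shows that with high probability the root variable $j$ is irrelevant, its impurity reduction is at least $1/n$, and one nonempty side $A$ satisfies
$$
\Sigma_j'(A)^2\ge\tfrac\beta8\nu_j'(A)\log p,\qquad\text{hence}\qquad\nu_j'(A)\ge\tfrac\beta8\log p.\tag{D.2}
$$

*Step 4: the root variable lies in $\mathcal J$.* By Chernoff's bound, an end interval of length $(2m+16\log p)/a$ contains at most $m$ subsample points with probability at most $p^{-2}$. Take a union bound over variables, both ends, and $0\le m\le a$. With high probability, $a|A|\le2\nu_j'(A)+16\log p$ for all variables and end intervals. For the interval in (D.2), this gives $n|A|\le K\nu_j'(A)$.

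Condition on the seed and the subsample, which determine $j$ and $A$. The other rows add to $\nu_j'(A)$ a term whose mean and variance are at most $n|A|$. They add to $\Sigma_j'(A)$ a term with mean zero and variance at most $n|A|$. By Chebyshev's inequality and (D.2), with high probability,
$$
\nu_j(A)\le(1+2K)\nu_j'(A),\qquad|\Sigma_j(A)|\ge|\Sigma_j'(A)|/2.
$$
These inequalities and (D.2) imply $j\in\mathcal J$.

*Step 5: conclusion.* By Markov's inequality, with high probability at least half of the trees split their root on a variable in $\mathcal J$ with reduction at least $1/n$. For $T=\infty$, this proportion is a probability over the seed. Consequently
$$
\max_{j\ge2}\mathrm{MDI}_j\ge\frac1{2n|\mathcal J|}\ge\frac{p^{-1+\kappa/4}}{2n}.
$$
Comparison with Step 1 proves the theorem, since $n=p^{o(1)}$. ∎

### E Proof of Theorem 5

Put $\delta=2^{-H}$ and fix a small $\eta>0$. Implied constants may depend on $H,d,L,B$, but not on $\eta$. Let $m$ be the least integer with $m^{-d-1}\le\eta\sqrt\lambda$, and define
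$$
f(x)=\sqrt\lambda\,(x-1/2)+\omega(x),\qquad\omega(x)=\tfrac12\delta^d\psi_m(x/\delta).
$$
For large $n$, we have $f\in\mathcal H_d$ and $\operatorname{Var}(f)\asymp(\eta^2\lambda)^{d/(d+1)}$. The function $\omega$ is supported in $[\delta/3,2\delta/3]$, and its integral over any interval is $O(\eta\sqrt\lambda)$.

Let $\nu$ and $\Sigma$ be as in Appendix D, for the relevant variable. Apply Bernstein's inequality to the intervals with endpoints in $\{0,1/n,\dots,1\}$. Since each grid cell holds $O(\log n)$ points, with high probability every interval $I$ satisfies
$$
\big|\nu(I)-n|I|\big|+\Big|\Sigma(I)-n\int_If\Big|\lesssim\sqrt{n|I|\log n}+\log n.
$$
On this event, with the convention $0/0=0$,
$$
\bigg|\frac{\Sigma(I)}{\sqrt{\nu(I)}}-\sqrt{\frac n{|I|}}\int_If\bigg|\lesssim\sqrt{\log n}=o(\sqrt\ell).\tag{E.1}
$$
Indeed, if $n|I|$ is at most a large constant times $\log n$, both terms are $O(\sqrt{\log n})$. Otherwise $\nu(I)\ge n|I|/2$ and (E.1) follows from the preceding display.

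Call a point *safe* if it is within $\delta/6$ of a multiple of $\delta$. An interval with a safe endpoint either has length at least $\delta/6$ or misses the support of $\omega$. For every such interval, (E.1) gives
$$
\frac{\Sigma(I)^2}{n\,\nu(I)}=\lambda\Big\{\frac1{|I|}\Big(\int_I(x-1/2)\,dx\Big)^2+O(\eta)\Big\}.\tag{E.2}
$$
Splitting a node $[x,y]$ with safe endpoints at $z$ therefore has weighted impurity reduction
$$
\lambda\big\{(z-x)(y-z)(y-x)/4+O(\eta)\big\},
$$
uniformly in $z$. If $y-x\ge\delta$, every maximizer is within $O(\sqrt\eta)$ of the midpoint. By induction over the $H$ levels, every split is within $O(\sqrt\eta)$ of its dyadic position, and so is safe when $\eta$ is small.

Summing (E.2) over the leaves shows that the relevant variable scores at most $\lambda(1/12+O(\eta))<\lambda/6$.

An irrelevant variable scores at least $V_j^2/n^2-\overline Y^2$, with $V_j$ as in Appendix D and $a=n$. Here $\overline Y^2=O_{\mathbb P}(1/n)$. By (D.1), the independent events $\{V_j^2/n\ge\ell/4\}$ each have probability at least $e^{-\ell/2}/(n+1)$. Their expected number is at least $(p-1)e^{-\ell/2}/(n+1)$, whose ratio to $N$ tends to infinity. With high probability, more than $N$ irrelevant variables thus score at least $\lambda/5$, and the relevant variable is not selected. ∎
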